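# A Cancellation Proof of the Cubic Bound for the String Re-writing Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-gram bijective string re-writing kernel compares two pairs of strings through the re-writing rules they share. Bu, Li and Zhu showed that their algorithm for this kernel makes $O(n^3)$ inner evaluations on strings of length at most $n$. In this paper, we derive the bound $(n-k+1)^3$, for every alphabet and every window size $k\le n$, from a single cancellation, with no auxiliary lemma. We further show that the number of evaluations is $O(n^2)$ for each fixed $k$, and that it can exceed $n^3/12$ when $k=n/2$.

## 1 Introduction

Paraphrase identification and textual entailment both ask whether one sentence is an acceptable re-writing of another. Bu et al. (2012) approach these tasks with the k-gram bijective string re-writing kernel (kb-SRK), which measures how alike two re-writings are.

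The computational difficulty is that the kernel takes four strings as input. Summing over one k-gram from each string takes up to $n^4$ evaluations. The algorithm of Bu et al. merges equal terms and skips vanishing ones, and their Theorem 1 states that the number $\mathfrak{C}$ of remaining evaluations is $O(n^3)$.

We give a direct reason for the exponent three: *each evaluation is determined by three of its four k-grams*. One subtraction eliminates the fourth, and the theorem follows with a constant independent of $k$ and of the alphabet. The whole proof is the paragraph following Theorem 1 in Sec. 4.1, and it uses only the definition of $\mathfrak{C}$.

Two further results, which that proof does not need, show when the exponent can be lowered. It drops to two for each fixed $k$, whereas no bound in $n$ alone can have exponent below three.

## 2 Related Work

Kernels that compare two strings by their common subsequences or k-grams go back to Lodhi et al. (2002) and Leslie et al. (2002). Bu et al. (2012) introduced kb-SRK and later gave a shorter presentation of it (Bu et al., 2013). Gleize and Grau (2015) extended it to typed re-writing rules. The kernel, the algorithm and the counting formula in Sec. 3 are all due to Bu et al. (2012).

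The only earlier proof of the cubic bound known to us is in Sec. 5.3 of Bu et al. (2012). The algorithm files count vectors under keys, and that proof analyzes the filing in three steps. Their Lemma 2, stated without proof, says that the key determines the count vector once the first k-gram is fixed. From this they bound the number of vectors under each key. Finally they sum over the keys, using a bound on the total number of vectors.

That argument is already short, and ours exploits the same redundancy in the count vectors. The simplification is that one explicit identity, Eq. (3), replaces all three steps. The identity relates the source side directly to the target side, so nothing has to be estimated per key or summed over keys. Their lemma is not assumed. It is the special case $x=y$ of the identity.

## 3 K-gram Bijective String Re-writing Kernel

### 3.1 Definition

Let $s_1,t_1,s_2,t_2$ be strings over an alphabet $\Sigma$, and let $n$ be the greatest of their lengths. A *k-gram* is a contiguous substring of length $k$. We assume $1\le k\le n$, since for $k>n$ there is nothing to evaluate. Each string then has at most

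$$m=n-k+1$$

k-grams. We write $x,x',y,y'$ for k-grams of $s_1,s_2,t_1,t_2$ respectively, and $x_i$ for the $i$-th character of $x$.

A *rule* consists of two patterns in $(\Sigma\cup\{?\})^k$ and a bijection $\tau$ between their wildcard positions. It *matches* $(x,y)$ if the patterns become $x$ and $y$ when each wildcard is replaced by one character, with wildcards joined by $\tau$ receiving the same character. Fix $\lambda\in(0,1]$. For a rule $r$ with $j$ pairs of wildcards, let $\phi_r(s,t)$ be $\lambda^j$ times the number of pairs of k-gram occurrences in $(s,t)$ that $r$ matches. The kernel is

$$\mathrm{K}_k((s_1,t_1),(s_2,t_2))=\sum_r\phi_r(s_1,t_1)\,\phi_r(s_2,t_2).$$

### 3.2 Algorithm for Computing Kernel

#### 3.2.1 Count Vectors and Keys

A *double* is a pair $(a,b)\in\Sigma\times\Sigma$. It is *identical* if $a=b$. Let $e_{ab}$ be the corresponding unit vector of $\mathbb{Z}^{\Sigma\times\Sigma}$. The *count vector* of two k-grams is

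$$\#(x,x')=\sum_{i=1}^k e_{x_ix'_i}.$$

Its *key* is obtained by deleting the terms of identical doubles. In the notation of Bu et al., these two objects are $\#_{\Sigma\times\Sigma}(x\otimes x')$ and $\#_{\mathrm N}(x\otimes x')$.

Let $V_s$ be the set of all vectors $\#(x,x')$, and $V_t$ the set of all vectors $\#(y,y')$. Algorithm 2 of Bu et al. proceeds as follows.

1. List $V_s$ and $V_t$, recording the numbers $c_s(u)$ and $c_t(v)$ of pairs of k-gram occurrences that produce each $u\in V_s$ and each $v\in V_t$.
2. Group the vectors by key.
3. Return the sum of $c_s(u)\,c_t(v)\,g(u,v)$ over all $(u,v)\in V_s\times V_t$ with equal keys, where $g$ is given by Eq. (2) below.

We call the pairs in step 3 *visited*. The function $g$ is evaluated once for each of them, so

$$\mathfrak{C}=\bigl|\{(u,v)\in V_s\times V_t:\ \mathrm{key}(u)=\mathrm{key}(v)\}\bigr|. \tag{1}$$

#### 3.2.2 Computing $g$

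For completeness, we recall why the algorithm returns $\mathrm{K}_k$. The bounds on $\mathfrak{C}$ do not depend on this.

A rule matching $(x,y)$ is determined by $\tau$, because its other positions copy $x$ and $y$. A bijection $\tau$ between two sets of positions gives a rule matching both $(x,y)$ and $(x',y')$ exactly when two conditions hold:

- $(x_i,x'_i)=(y_{\tau(i)},y'_{\tau(i)})$ wherever $\tau(i)$ is defined;
- on both sides, $\tau$ covers every position holding a non-identical double.

Put $u=\#(x,x')$ and $v=\#(y,y')$. If the keys differ, no such $\tau$ exists. If they agree, $\tau$ is chosen independently for each double, pairing off all copies of a non-identical double and any number of copies of an identical one. The four k-grams therefore contribute

$$g(u,v)=\prod_{a\ne b}u_{ab}!\,\lambda^{2u_{ab}}\ \prod_{a}\sum_{j=0}^{\min(u_{aa},v_{aa})}\binom{u_{aa}}{j}\binom{v_{aa}}{j}\,j!\,\lambda^{2j} \tag{2}$$

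to the kernel. Collecting equal pairs $(u,v)$ gives step 3.

## 4 Time Complexity

The entries of a count vector sum to $k$, and each term of an inner sum in Eq. (2) follows from the previous one in $O(1)$ operations. Thus $g$ costs $O(k)$ operations. With sparse vectors, hashing and unit-cost arithmetic, the algorithm takes expected time $O(km^2+k\mathfrak{C})$. It remains to bound $\mathfrak{C}$.

### 4.1 Arbitrary Window Size

**Theorem 1.** *For every alphabet and all $1\le k\le n$, we have $\mathfrak{C}\le(n-k+1)^3$. In particular, $\mathfrak{C}$ is $O(n^3)$ uniformly in $k$.*

*Proof.* In the difference

$$\#(x,x')-\#(x,x)=\sum_{i=1}^k\bigl(e_{x_ix'_i}-e_{x_ix_i}\bigr),$$

each occurrence of a double $(a,b)$ contributes $e_{ab}-e_{aa}$. This is zero when $a=b$, so the difference depends only on the key of $\#(x,x')$. Hence every visited pair $u=\#(x,x')$, $v=\#(y,y')$ satisfies

$$v=u-\#(x,x)+\#(y,y). \tag{3}$$

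Thus $(u,v)$ is determined by $x$, $x'$ and $y$, and there are at most $n-k+1$ choices for each. ∎

**Example 1.** The running example of Bu et al. has $x=\text{abbccbb}$, $x'=\text{abcccdd}$ and $y=\text{cbcbbcb}$. Here

$$u-\#(x,x)=e_{bc}+2e_{bd}-3e_{bb},\qquad \#(y,y)=4e_{bb}+3e_{cc}.$$

Eq. (3) gives $v=e_{bb}+e_{bc}+2e_{bd}+3e_{cc}$. This is the second vector in their Fig. 5, obtained without reading $y'$.

### 4.2 Fixed Window Size

Bu et al. state that $\mathfrak{C}$ is $O(n^2)$ for $k=1$, and they report quadratic behavior for larger windows on a paraphrase corpus. The next theorem proves a quadratic bound for each fixed $k$, with a constant depending on $k$.

**Theorem 2.** *For every alphabet and all $1\le k\le n$, we have $\mathfrak{C}\le(k+1)^k(n-k+1)^2$.*

*Proof.* Let $(\#(x,x'),\#(y,y'))$ be visited. Since the keys agree, there is a bijection $\tau$ from $I=\{i:x_i\ne x'_i\}$ to $J=\{j:y_j\ne y'_j\}$ such that

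$$x'_i=y'_{\tau(i)}\quad\text{and}\quad y_{\tau(i)}=x_i\qquad(i\in I).$$

Also $x'_i=x_i$ for $i\notin I$, and $y_j=y'_j$ for $j\notin J$. So $x$, $y'$ and $\tau$ determine $x'$ and $y$, and hence the visited pair. There are at most $m^2$ choices of $(x,y')$, and $\tau$ is one of the $(k+1)^k$ partial maps from $\{1,\dots,k\}$ to itself. ∎

### 4.3 Worst Case

When $k$ may grow with $n$, Theorem 1 is sharp up to a constant factor, even on two letters.

**Theorem 3.** *Let $a\ne b$ and $s_1=s_2=t_1=t_2=a^kb^k$, so that $n=2k$ and $m=k+1$. Then $\mathfrak{C}=(2m^3+m)/3>n^3/12$.*

*Proof.* The k-grams are $w^{(i)}=a^ib^{k-i}$ for $0\le i\le k$. For $0\le d\le k$ and $0\le i\le k-d$,

$$\#(w^{(i+d)},w^{(i)})=i\,e_{aa}+d\,e_{ab}+(k-i-d)\,e_{bb}.$$

Exchanging the two arguments replaces $e_{ab}$ by $e_{ba}$, and this accounts for all pairs of k-grams. So $V_s=V_t$ has $m$ vectors with key zero and, for $1\le d\le k$, exactly $m-d$ vectors with each of the keys $d\,e_{ab}$ and $d\,e_{ba}$. By Eq. (1),

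$$\mathfrak{C}=m^2+2\sum_{d=1}^{m-1}(m-d)^2=\frac{2m^3+m}{3}.$$

The final inequality follows from $m>n/2$. ∎

The quadratic behavior measured on sentences therefore does not extend to a worst-case bound independent of $k$.

## 5 Conclusion

In this paper, we have proved the cubic bound for kb-SRK by one cancellation, which shows that three k-grams determine each evaluation. The proof covers every alphabet and window size. The exponent three is optimal when the window may grow with the strings, while a quadratic bound holds for each fixed window.
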